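# The Emergence of Minimal Complexity Mappings in Overparameterized Unsupervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many networks carry one unpaired domain onto another while destroying the semantics. Galanti, Wolf and Benaim proposed that the semantic mapping is the shallowest one, and predicted that a deeper learner would lose it. We ask what a typical solution computes when the network is too deep.

For their invertible Leaky ReLU networks, we prove that it computes the minimal complexity mapping. Let generic networks generate two domains from a shared latent variable, and give the learner any even number of superfluous layers. Draw its weights from a Gaussian, conditioned on discrepancy at most $\epsilon$. With probability at least $1-\epsilon^c$, the result is within $\tilde O(\epsilon)$ of the semantic mapping, up to linear symmetries of the latent distribution. If the two generators share a layer, these symmetries disappear too. This holds even when the learner can express a continuum of exact, misaligned solutions.

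We also determine the exact exponent of the probability that a random network fits. A necessary layer costs all of its parameters, and a superfluous layer costs half of them.

## 1 Introduction

CycleGAN (Zhu et al., 2017) and DiscoGAN (Kim et al., 2017) learn to translate between two domains from unpaired samples. Their objectives do not determine the answer. One can compose a correct translator with a distribution-preserving rearrangement of the source, say an exchange of two textures, without changing the adversarial loss or the cycle loss.

Galanti, Wolf and Benaim (2018), henceforth GWB, explained the success of these methods by a *simplicity hypothesis*: the semantic mapping is the low-discrepancy mapping of least depth. Under an identifiability assumption, they bounded the number of such mappings by the number of shallow density preserving mappings (DPMs). They predicted that shallow DPMs are rare (Prediction 3). They also predicted that depth must be tuned carefully, because excess layers admit competing solutions (Prediction 2).

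This leaves a gap that a uniqueness theorem cannot close. The methods do not minimize depth, and two layers above the minimum, uniqueness can already fail. To explain an overparameterized learner, one has to show that the minimal mapping is favored by a network that can also express the wrong ones.

We prove that it is favored by volume. Almost all weights that match the distributions compute nearly the minimal mapping, because the superfluous layers cancel in pairs. No identifiability assumption is used.

Sec. 2 sets up the problem and Sec. 3 describes the mechanism. Sec. 4 states the main theorem and its consequences. Earlier work and the limits of the result are discussed in Sec. 5. The appendices contain the proofs.

## 2 The Alignment Problem with Excess Depth

Fix $M\ge3$, and let $\sigma$ be the Leaky ReLU with slope $0<a\ne1$. As in GWB, a network of depth $m$ is a map
$$W_{m+1}\circ\sigma\circ W_m\circ\dots\circ\sigma\circ W_1$$
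with invertible $M\times M$ matrices. The complexity of a map is the least depth at which it can be written. The inverse of a network is a network of the same depth. Up to rescaling of neurons, each hidden layer has
$$d=M(M-1)$$
parameters. We write $f\circ D$ for the law of $f(x)$ when $x\sim D$, and $\|f\|=\sup_{|x|\le1}|f(x)|$.

The domains are $D_A=y_A\circ D_Z$ and $D_B=y_B\circ D_Z$, and the target is $y_{AB}=y_B\circ y_A^{-1}$. We allow the generators to share their first $r\ge0$ layers, as in Liu et al. (2017):
$$y_A=u\circ t,\qquad y_B=v\circ t,\qquad t=\sigma\circ t_r\circ\dots\circ\sigma\circ t_1 .$$
Here $u$ and $v$ are networks of depths $n_A$ and $n_B$, and $t=\mathrm{Id}$ if $r=0$. Thus $y_{AB}=v\circ u^{-1}$ is a network of depth $n=n_A+n_B$. The learner sees only $D_A$ and $D_B$, and uses a network $h$ of depth $N$.

**Definition 1 (Regular distribution).** $D_Z$ is *regular* if it has a density that is continuous and positive at the origin, and there is an $L$ such that $\mathrm{TV}(W\circ D_Z,D_Z)\le L\|W-I\|$ for all invertible $W$.

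Nondegenerate Gaussians, their finite mixtures, Laplace distributions, and uniform distributions on convex bodies around the origin are all regular. Let $\mathrm{Sym}$ be the group of linear maps that preserve $D_Z$. For the standard Gaussian it is the orthogonal group.

The fit is measured by $\mathrm{disc}(D,D')=\sup_{f\in\mathcal C}|\mathbb E_Df-\mathbb E_{D'}f|$. The discriminator class $\mathcal C$ may be any class for which
$$\mathrm{disc}_0\le\mathrm{disc}\le\mathrm{TV},\qquad\text{where}\quad \mathrm{disc}_0(D,D')=\sup_{\Delta\text{ a simplex}}|D(\Delta)-D'(\Delta)| .$$
For example, $[0,1]$-valued ReLU networks with two hidden layers of width $M+1$ qualify, since they approximate the indicator of any simplex pointwise.

## 3 The Simplicity Hypothesis without a Depth Constraint

### 3.1 An Illustrative Example

Let $D_Z$ be the standard Gaussian and let $r\ge1$. For every rotation $O$, the map $y_B\circ O\circ y_A^{-1}$ is a network of depth $n+2r$ that carries $D_A$ exactly onto $D_B$. It is invertible, so it also passes the cycle test. For a random $O$, the latent direction of its output is independent of that of its input. At depth $n+2r$, no amount of unpaired data excludes these solutions.

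They do, however, occupy less room. Take $M=3$, $r=1$, $N=2$ and $u=v=\mathrm{Id}$, so that the target is the identity and there are 27 weights. The rotated solutions form a 9-dimensional family, with three dimensions from $O$ and six from rescaling neurons. The identity is computed by a 12-dimensional family: the first layer is arbitrary, the second undoes it, and three rescalings remain. The $\epsilon$-neighborhood of the second family is larger by a factor of order $\epsilon^{-3}$.

The difficulty is to show that, at every depth, no other way of spending layers takes up as much room as cancellation.

### 3.2 A Measure on Solutions

Draw the weights of $h$ as independent centered Gaussians, with any fixed positive variance in each layer, and put
$$\pi_N(\epsilon)=\mathbb P\big[\mathrm{disc}(h\circ D_A,D_B)\le\epsilon\big].$$
A *typical solution* is a draw conditioned on this event. This is the unpaired version of the guess-and-check learner of Chiang et al. (2023). It has no depth penalty and no cycle loss.

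## 4 Counting Low-Discrepancy Mappings

Put $\mathcal S=\{I\}$ if $r\ge1$, and $\mathcal S=\mathrm{Sym}$ if $r=0$. The alignment error is
$$\mathrm{err}(h)=\min_{T\in\mathcal S}\|h-v\circ T\circ u^{-1}\| .$$
For $r\ge1$ this is $\|h-y_{AB}\|$. For $r=0$ the ambiguity is unavoidable, since $v$ and $v\circ T$ have the same architecture and generate the same domain.

**Theorem 1.** *Let $D_Z$ be regular and let $r,n_A,n_B\ge0$. For Lebesgue-almost every choice of the weights of $t,u,v$, the least depth of a network that maps $D_A$ onto $D_B$ is $n=n_A+n_B$. Moreover, for every $N\ge n$ with $N-n$ even, there are $c,K>0$ such that the following hold for all small $\epsilon$.*

1. *With $\lambda=\frac d2(N+n)+M^2-\dim\mathcal S$,*
$$K^{-1}\epsilon^\lambda\le\pi_N(\epsilon)\le\epsilon^\lambda\log^K(1/\epsilon).$$
2. *A typical solution is aligned:*
$$\mathbb P\big[\mathrm{err}(h)>\epsilon\log^K(1/\epsilon)\ \big|\ \mathrm{disc}(h\circ D_A,D_B)\le\epsilon\big]\le\epsilon^c .$$

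*Proof.* See Appendix D.4.

Since $\frac d2(N+n)=dn+\frac d2(N-n)$, a necessary layer adds $d$ to the exponent and a superfluous layer adds $d/2$. GWB used depth as a proxy for Kolmogorov complexity. Part 1 gives the matching coding theorem: the log-probability that a random network solves the problem is, to leading order, an affine function of the minimal depth.

The case $r=n=0$ gives a sharp form of Prediction 3, at every even depth.

**Corollary 1.** *Let $D_Z$ be regular and let $m$ be even. A Gaussian network $\Pi$ of depth $m$ satisfies $\mathrm{disc}(\Pi\circ D_Z,D_Z)\le\epsilon$ with probability $\epsilon^{md/2+M^2-\dim\mathrm{Sym}+o(1)}$. All but a fraction $\epsilon^c$ of these networks are within $\tilde O(\epsilon)$ of a linear symmetry.*

The conclusion also holds for finite samples.

**Corollary 2.** *In the setting of Thm. 1, let $\hat D_A,\hat D_B$ be the empirical distributions of $k$ unpaired samples from each domain. Draw $h$ conditioned on $\mathrm{disc}_0(h\circ\hat D_A,\hat D_B)\le k^{-1/2}\log k$. For some $c'>0$ and all large $k$, with probability at least $1-k^{-c'}$ the draw is well defined and $\mathrm{err}(h)=\tilde O(k^{-1/2})$.*

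The proof studies $y_B^{-1}\circ h\circ y_A$, which nearly preserves $D_Z$. Every neuron makes the Jacobian determinant jump, so its jump must be offset by a neuron in another layer. An offset against an earlier neuron fixes the neuron's incoming weights up to scale. An offset against a later neuron does the same in the inverse network. At least half of the neurons are of one of these two kinds, which gives the exponent $d/2$ per layer. The main step is the case of equality, where we show that whole layers must cancel like nested parentheses.

## 5 Discussion

The ambiguity of unpaired translation was analyzed further by Moriakov et al. (2020). Galanti et al. (2021) bound the risk by the largest disagreement between low-discrepancy hypotheses. In the example of Sec. 3.1 that quantity does not tend to zero. Identifiability has been obtained for linear maps (Gulrajani and Hashimoto, 2022), from auxiliary labels (Shrestha and Fu, 2024), and from a sparse Jacobian with one aligned pair (Shrestha et al., 2026). Kivva et al. (2022) and Wu (2026) identify piecewise affine generators with Gaussian mixture latents up to affine maps. These results constrain the set of exact solutions. Thm. 1 selects the target when wrong exact solutions remain, including the rotations of a Gaussian latent.

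The idea that random weights favor simple functions is due to earlier work, notably Valle-Pérez et al. (2019) and Mingard et al. (2023). Buzaglo et al. (2024) prove that typical interpolators of a narrow teacher generalize. Nagayasu and Watanabe (2023) and Wang and Yang (2026) give one-sided bounds of a related kind for deep ReLU networks. With labels, a lower bound on the volume of correct solutions is enough, because the data reject the wrong ones. Without labels, one also needs a smaller upper bound on the volume of all wrong solutions. That bound is our main contribution.

Two other ideas are borrowed. Reading the order of neurons from the bending of their zero sets goes back to Phuong and Lampert (2020) and Rolnick and Kording (2020); see also Grillo and Montúfar (2026). We use it on weights at which every zero set coincides with another. The factor one half is an analogue, for dimension, of the square root in the return probability of a random walk on a free group (Kesten, 1959).

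The theorem has limits. It concerns the bias-free, constant-width model of GWB and a realizable target. It describes sampling, and says nothing about gradient descent or running time. Its constants depend on $N$, so it is compatible with the loss of alignment that GWB observed at a fixed tolerance. We do not determine the typical solution when $N-n$ is odd. Some restriction is needed there: for $r=n=0$ and $N=1$ there is no exact solution, by Lems. 2 and 3.

## 6 Conclusion

The simplicity hypothesis was introduced as a rule for choosing an architecture. In the same model, and at small discrepancy, typical solutions obey it without any such choice. Excess depth creates misaligned solutions, but it gives the minimal mapping many more implementations. Whether training algorithms inherit this preference remains open.

## Appendix A: A Formal Statement of the Underlying Results

### A.1 Words and Cancellation

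Put $\iota=-\sigma/\sqrt a$. It reverses signs and satisfies $\iota\circ\iota=\mathrm{Id}$, which restates the inversion formula in Lem. 1 of GWB. Replacing $\sigma$ by $\iota$ only rescales weight matrices, so we use $\iota$ from now on. On each orthant, $\iota$ is a *slope matrix*: a diagonal matrix with entries in $\{-\sqrt a,-1/\sqrt a\}$.

A *word* of length $m$ is a tuple $\omega=(W_1,\dots,W_{m+1})$ of invertible matrices. It computes $F_\omega=W_{m+1}\iota W_m\cdots\iota W_1$. The *reversed word* $(W_{m+1}^{-1},\dots,W_1^{-1})$ computes $F_\omega^{-1}$.

Let $\mathrm{Inv}$ be the group of products of a permutation matrix and a positive diagonal matrix. These are the invariants of GWB, and they commute with $\iota$. Two operations preserve $F_\omega$.

- A *gauge* replaces each $W_l$ by $\tau_lW_l\tau_{l-1}^{-1}$, where $\tau_l\in\mathrm{Inv}$ and $\tau_0=\tau_{m+1}=I$.
- A *cancellation* applies when $W_l\in\mathrm{Inv}$ for some $2\le l\le m$. It replaces $W_{l-1},W_l,W_{l+1}$ by $W_{l+1}W_lW_{l-1}$.

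The reverse of a cancellation is an *insertion*. It replaces a matrix $W$ by $(A,\tau,WA^{-1}\tau^{-1})$ and has $M^2+M$ continuous parameters.

A word is *reduced* if it admits no cancellation, and *trivial* if cancellations turn it into a single matrix. Words represent elements of the amalgamated product $GL_M*_{\mathrm{Inv}}(\mathrm{Inv}\times\mathbb Z/2)$, with $\iota$ generating $\mathbb Z/2$. By the normal form theorem (Serre, 1980, §I.1.2), two reduced words for the same element have equal length and differ by a gauge. In particular, a word is trivial exactly when it represents an element of $GL_M$. Triviality is therefore preserved by gauges and by changes of the last matrix.

### A.2 Conventions

We write $C$ for constants that may depend on $M$, $a$, $D_Z$, the depths, and any fixed compact set of generators. For $\kappa\ge2$, a word is *$\kappa$-bounded* if its matrices and their inverses have norm at most $\kappa$.

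We write $X\lesssim Y$ if $X\le Y\log^K(1/\epsilon)$ for some fixed $K$ and all small $\epsilon$. A word is *tame* if it is $\kappa$-bounded with $\kappa\lesssim1$. The exponents $K$ in a hypothesis are arbitrary but fixed, and those in the conclusion may depend on them. Finally, $s=\dim\mathrm{Sym}$.

### A.3 Counting Density Preserving Mappings

The pre-activations of $\omega$ are $z_1=W_1x$ and $z_{l+1}=W_{l+1}\iota(z_l)$. A *neuron* is a pair $(l,i)\in[m]\times[M]$. Put
$$\nu(x)=\#\{(l,i):z_{l,i}(x)<0\},\qquad \psi(\omega)=\min_k\mathrm{vol}\{|x|\le1:\nu(x)\ne k\}.$$
The absolute Jacobian determinant of $F_\omega$ is a constant times $a^{\nu(x)}$. So $\psi(\omega)=0$ means that it is constant.

The *deficiency* $\mathrm{def}(\omega)$ is $(m+1)M^2$ minus the transcendence degree of the entries of $\omega$ over $\mathbb Q(\sqrt a)$.

**Theorem 2.** *If $\omega$ has length $m$, $\psi(\omega)=0$ and $\mathrm{def}(\omega)\le md/2$, then $\omega$ is trivial.*

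**Theorem 3.** *Let $D_Z$ be regular. The tame words of length $m$ with $\mathrm{disc}_0(F_\omega\circ D_Z,D_Z)\lesssim\epsilon$ have volume $\lesssim\epsilon^{md/2+M^2-s}$. For some $c>0$, outside a set of volume $\lesssim\epsilon^{md/2+M^2-s+c}$, each of them is at distance $\lesssim\epsilon$ from a trivial word.*

*Proof.* See Appendices D.1 and D.2.

## Appendix B: Summary of Notation

| Symbol | Meaning |
|---|---|
| $N,\ n,\ r$ | Depths of the learner, the target and the shared layers |
| $d,\ s$ | $M(M-1)$ and $\dim\mathrm{Sym}$ |
| $\iota,\ \Lambda$ | The involutive activation and a slope matrix |
| $\omega,\ F_\omega,\ z_l$ | A word, its function and its pre-activations |
| $\nu,\ \psi$ | The number of negative neurons and its deviation from a constant |
| $H(o)$ | The zero set of the neuron $o$ |
| $\lesssim$ | Inequality up to a power of $\log(1/\epsilon)$ |

## Appendix C: Lemmas

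### C.1 Properties of Discrepancies

**Lemma 1.** *Let $D_Z$ be regular.*

1. *For absolutely continuous $D,D'$, we have $\mathrm{disc}_0(F_\omega\circ D,F_\omega\circ D')\le C\,\mathrm{disc}_0(D,D')$. Invertible linear maps preserve $\mathrm{disc}_0$.*
2. *For $\kappa$-bounded words of equal length, $\mathrm{TV}(F_\omega\circ D_Z,F_{\omega'}\circ D_Z)\le\kappa^C|\omega-\omega'|$.*
3. *$\mathrm{Sym}$ is a compact Lie group, $s\le d/2$, and $\mathrm{disc}_0(T\circ D_Z,D_Z)\ge C^{-1}\min\{1,\mathrm{dist}(T,\mathrm{Sym})\}$ for invertible $T$.*

*Proof.* 1. The preimage of a simplex is a union of boundedly many simplices with disjoint interiors. Under a linear map it is a single simplex.

2. Call an absolutely continuous $D$ *$L$-stable*, for $L\ge1$, if $\mathrm{TV}(W\circ D,D)\le L\|W-I\|$ for all invertible $W$. Then $V\circ D$ is $L\|V\|\|V^{-1}\|$-stable. We claim that $\iota\circ D$ is $CL$-stable. The statement then follows by changing one matrix at a time.

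Let $\delta=\|W-I\|$, which we may assume is small, and let $B=\{x:\min_i|x_i|\le C\delta|x|\}$. The set $B$ is covered by wedges $\{0\le\pm x_i\le\pm C'\delta x_j\}$ with $j\ne i$. Up to null sets, each wedge is the difference between a quadrant and its image under a shear within $C'\delta$ of $I$. Hence $D(B)\le CL\delta$.

Let $O$ be an open orthant with slope matrix $\Lambda_O$, and put $A_O=\Lambda_O^{-1}W\Lambda_O$. For $x\in O\setminus B$ we have $\iota W\iota(x)=A_Ox\in O$. So for every Borel set $E$,
$$D\big((\iota W\iota)^{-1}E\big)\le D(B)+\sum_OD\big(A_O^{-1}(E\cap O)\big)\le D(E)+CL\delta .$$
Since $\iota$ is an involution, this proves the claim.

3. Put $\rho(T)=\mathrm{disc}_0(T\circ D_Z,D_Z)$. It is continuous, vanishes exactly on $\mathrm{Sym}$, and satisfies $\rho(T^{-1})=\rho(T)$ and $\rho(TT')\le\rho(T)+\rho(T')$.

Fix a simplex $\Delta$ of mass greater than $3/4$. If $\rho(T)\le1/4$, then $T\Delta$ and $T^{-1}\Delta$ have mass greater than $1/2$. Thin slabs have uniformly small mass, so the singular values of $T$ and $T^{-1}$ are bounded below. Thus $\{\rho\le1/4\}$ is compact, and so is $\mathrm{Sym}$. A compact group preserves an inner product, so $s\le d/2$. Also, $\rho$ is bounded below outside any neighborhood of $\mathrm{Sym}$.

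Near $\mathrm{Sym}$, write $T=T_0e^X$, with $T_0\in\mathrm{Sym}$ and $X$ in a fixed complement of its Lie algebra. Choose $\eta$ so that $e^X\notin\mathrm{Sym}$ for such $X$ when $0<|X|\le2\eta$. For $0<|X|\le\eta$ and $k=\lceil\eta/|X|\rceil$, compactness gives $k\rho(T)=k\rho(e^X)\ge\rho(e^{kX})\ge1/C$. Hence $\rho(T)\ge|X|/C$. ∎

### C.2 Properties of the Jacobian

**Lemma 2.** *For $\kappa$-bounded words of equal length,*
$$\psi(\omega)\le\kappa^C\,\mathrm{disc}_0(F_\omega\circ D_Z,D_Z)\qquad\text{and}\qquad|\psi(\omega)-\psi(\omega')|\le\kappa^C|\omega-\omega'| .$$

*Proof.* Put $\gamma=|\log a|$. Take a neighborhood of $0$ on which the density varies by a factor of at most $e^{\gamma/4}$. It contains both $Q$ and $F_\omega(Q)$ for a centered cube $Q$ of side $\kappa^{-C}$. Let $E_k=\{x\in Q:\nu(x)=k\}$. Up to null sets, $F_\omega(E_k)$ is a union of boundedly many simplices, so
$$|D_Z(F_\omega E_k)-D_Z(E_k)|\le C\,\mathrm{disc}_0(F_\omega\circ D_Z,D_Z).$$
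The absolute Jacobian on $E_k$ is $J_0a^k$, and its logarithm has absolute value at least $\gamma/2$ for all but at most one $k$. For those $k$, the two masses above are zero or differ by a factor of at least $e^{\gamma/4}$. Hence $D_Z(E_k)$ is at most a constant times the discrepancy. The first bound follows, since $\nu$ is invariant under positive scaling.

For the second bound, a neuron can have different signs in $\omega$ and $\omega'$ at a point of the unit ball only if $|z_{l,i}|\le\kappa^C|\omega-\omega'|$ there. The map $x\mapsto z_l$ is $\kappa^C$-bi-Lipschitz, so this set has volume at most $\kappa^C|\omega-\omega'|$. ∎

**Definition 2 (Link).** Neurons $(l,i)$ and $(l',j)$ with $l<l'$ are *$\delta$-linked* if, for some slope matrices, row $j$ of
$$P=W_{l'}\Lambda_{l'-1}W_{l'-1}\cdots\Lambda_{l+1}W_{l+1}\tag{1}$$
is within $\delta$ of the line $\mathbb Re_i^\top$. For $l'=l+1$ we take $P=W_{l+1}$. *Linked* means $0$-linked.

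Suppose the word is $\kappa$-bounded and $e_j^\top P=\mu e_i^\top+\zeta$ with $|\zeta|\le\delta$. Multiplying by $P^{-1}$ shows that row $i$ of $P^{-1}$ is within $\kappa^C\delta$ of $\mathbb Re_j^\top$. So a $\delta$-link is a $\kappa^C\delta$-link of the reversed word, and conversely.

**Lemma 3.** *Let $\omega$ be $\kappa$-bounded and $0<\delta\le1$. If some neuron has no $\delta$-link, then $\psi(\omega)\ge\kappa^{-C}\delta$. In particular, if $\psi(\omega)=0$, then every neuron is linked to another.*

*Proof.* Let the neuron be $(l,i)$. Use $z_l$ as coordinates, and write it as $(z',z_{l,i})$. Every other pre-activation is continuous and piecewise linear, with pieces from a bounded list of linear forms. Up to a slope factor, these are rows of $P\Lambda_l$ for later neurons, rows of $P^{-1}$ for earlier neurons, and coordinates for neurons of layer $l$. Each form has norm at most $\kappa^C$. By assumption, its $z'$-part has norm at least $\kappa^{-C}\delta$.

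For at least half of the $z'$ in the unit ball, all these forms have absolute value at least $\kappa^{-C}\delta$ at $(z',0)$. For such $z'$, none of them vanishes on the segment $|z_{l,i}|\le\kappa^{-C'}\delta$. So $\nu$ takes different values on the two halves of the segment. Integrating, and returning to $x$ by the homogeneous bi-Lipschitz map $z_l$, proves the bound. The last claim follows because there are finitely many possible links. ∎

### C.3 Semialgebraic Volumes

We use two published facts.

- A positive semialgebraic function of $\kappa$ exceeds $\kappa^{-B}$ for some $B>0$ and all large $\kappa$ (Bochnak et al., 1998, §2.6).
- In a ball of radius $R\ge1$ in $\mathbb R^k$, the points within $\rho\le1$ of the zeros of a nonzero polynomial have volume $O(\rho R^{k-1})$. The constant depends only on $k$ and the degree (Wongkew, 1993).

**Lemma 4.** *Let $X(\eta,\kappa)\subset\mathbb R^k$ be a semialgebraic family that increases with $\eta$ and $\kappa$ and lies in the ball of radius $\kappa^C$. Suppose that $\bigcap_{\eta>0}X(\eta,\kappa)$ is null for every $\kappa$. Then, for some $c>0$ and all small $\eta$, $\mathrm{vol}\,X(\eta,\kappa)\le\eta^c$ whenever $\kappa\le\eta^{-c}$.*

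*Proof.* Let $\eta_0(\kappa)$ be the supremum of those $\eta\le1$ for which $X(\eta,\kappa)$ contains no ball of radius $\rho=\kappa^{-Ck-1}$. It is semialgebraic by the Tarski–Seidenberg theorem. It is positive because the volumes tend to zero. So $\eta_0(\kappa)>\kappa^{-B}$ for large $\kappa$.

Take $\kappa=\eta^{-1/B}$. Every point of $X(\eta,\kappa)$ is then within $\rho$ of its boundary, which lies in the zero set of a nonzero polynomial of bounded degree. The volume is therefore $O(1/\kappa)$. By monotonicity, any $c<1/B$ works. ∎

## Appendix D: Proofs of the Theorems

### D.1 Proof of Thm. 2

We use induction on $m$. The case $m=0$ is immediate, so let $m\ge1$.

**Part 1: Opening and closing neurons.** Call a neuron *closing* if it is linked to an earlier neuron, and *opening* if it is linked to a later one. By Lem. 3, every neuron is of at least one kind.

Adjoin the rows of $W_1,W_2,\dots$ to $\mathbb Q(\sqrt a)$ one at a time. By Eq. 1, the row of a closing neuron lies on a line determined by earlier matrices. It adds at most $1$ to the transcendence degree, while any row adds at most $M$. Hence
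$$\mathrm{def}(\omega)\ge(M-1)\cdot\#\{\text{closing neurons}\}.$$
The reversed word gives the same inequality for opening neurons. Since $\mathrm{def}(\omega)\le(M-1)mM/2$, there are exactly $mM/2$ neurons of each kind, no neuron is of both kinds, and all these estimates are equalities.

The order of the rows within a matrix was arbitrary. We conclude:

> $(\ast)$ The entries of the row of an opening neuron are algebraically independent over the field generated by $\sqrt a$, the earlier matrices, and the other rows of its own matrix.

The same holds for the reversed word, whose opening neurons are the closing neurons of $\omega$.

**Part 2: Facets.** The sign vectors in $\{-,0,+\}^{mM}$ cut $\mathbb R^M$ into a polyhedral fan, and every $z_l$ is linear on each of its cells. Call the cells of dimension $M-1$ *facets*, and those of dimension $M-2\ge1$ *ridges*. Write $z_o$ for the pre-activation of a neuron $o$ and $H(o)$ for its zero set.

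If $o$ is in layer $l$, the homeomorphism $z_l$ maps the fan to a fan, and $H(o)$ to a hyperplane. Therefore:

- $z_o$ changes sign across every facet of $H(o)$;
- every ridge in $H(o)$ borders exactly two facets of $H(o)$;
- the facets of $H(o)$ are connected through ridges, and their closures cover $H(o)$.

Since $\nu$ is constant on the open cells, at least two neurons vanish on each facet. Any two of them lie in different layers. They are linked, because on an adjacent open cell they are linear forms with the same kernel. If there were three, the middle one would be both opening and closing. So each facet belongs to exactly one opening and one closing neuron, and these have opposite signs next to it.

**Part 3: Zero sets coincide in pairs.** Let $R$ be a ridge. If only one opening neuron vanishes on $R$, then exactly two facets meet at $R$.

Otherwise, let $p$ be an opening neuron that vanishes on $R$ and lies in the latest possible layer. Consider the coarser fan cut out by the earlier layers and the other neurons of the layer of $p$. Let $R'$ be its cell that contains $R$. The span of $R'$ is nonzero and is defined over the field in $(\ast)$. So is the injective linear map from this span to the input of $p$. Hence $z_p$ is linear and not identically zero on $R'$, which forces $\dim R'\ge M-1$.

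Every other opening neuron that vanishes on $R$ also vanishes on $R'$. So $\dim R'=M-1$, and by Part 2 there is just one such neuron $o$. The linear form $z_p$ has opposite signs on the two facets of $H(o)$ at $R$. Thus four facets meet at $R$, and they belong alternately to $o$ and $p$.

The reversed word gives the same description for closing neurons. So at a ridge with two facets, the facets share both of their neurons. At a ridge with four facets, opposite facets share both of their neurons. By connectivity, every opening neuron $o$ has a unique closing *partner* $o'$ with $H(o)=H(o')$, and this pairing is a bijection.

Call a pair *short* if its layers are adjacent, and *long* otherwise. In a short pair, the row of $o'$ is a multiple of the coordinate row of $o$. The multiple is positive, because the two neurons have opposite signs and $\iota$ reverses signs.

**Part 4: Two whole layers cancel.** Suppose that no $W_l$ with $2\le l\le m$ is in $\mathrm{Inv}$. Then no layer consists only of short closing neurons. The last layer has only closing neurons, so a long pair exists. Choose a long pair $(o,o')$, in layers $l$ and $l'\ge l+2$, with $l'$ as small as possible.

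For $2\le k<l'$, all closing neurons of layer $k$ are short, so layer $k$ has an opening neuron. After permuting rows and columns,
$$W_k=\begin{pmatrix}E&0\\A&B\end{pmatrix},\qquad W_k^{-1}=\begin{pmatrix}E^{-1}&0\\-B^{-1}AE^{-1}&B^{-1}\end{pmatrix},\tag{2}$$
where $E$ is positive diagonal, possibly empty, and $B$ is nonempty. By $(\ast)$, the entries of $A$ and $B$ are algebraically independent over $\sqrt a$, $E$ and the earlier matrices. Inversion is birational, so the same is true of the entries in the lower rows of $W_k^{-1}$. These rows are indexed by the neurons of layer $k-1$ whose partner is not in layer $k$.

In particular, the row $\alpha$ of $W_{l+1}^{-1}$ indexed by $o$ has no zero entry. Writing $z=z_{l+1}$, we have $H(o)=\{\alpha\cdot z=0\}$. Let $p$ be an opening neuron of layer $l+1$. In the coordinates $z$, the sets $H(o)$ and $H(p)$ are distinct hyperplanes, so their intersection contains a ridge. Fix a point $x$ of that ridge. By Part 3, only $o,o',p,p'$ vanish at $x$.

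We claim that near $x$ there are coordinates $w$ such that $z_{l'}$ is an invertible linear function of $w$, one coordinate $w_*$ has zero set $H(p)$, and
$$\alpha\cdot z=\ell(w)+\beta\,\iota(w_*),\qquad\ell\text{ linear},\quad\beta\ne0.\tag{3}$$

*Case 1: $p'$ is in layer $l'$ or later.* Let $w$ be $z$ with its coordinate $p$ replaced by $w_*=\iota(z_p)$. Near $x$, no other neuron in layers $l+1,\dots,l'-1$ changes sign. So the claim holds with $\beta=\alpha_p$.

*Case 2: $p'$ is before layer $l'$.* By minimality, $p'$ is in layer $l+2<l'$. Let $w$ be $z_{l+2}$ with its coordinate $p'$ replaced by $w_*=\iota(z_{p'})$. Again $z_{l'}$ is an invertible linear function of $w$ near $x$. Since the pair $(p,p')$ is short, $z_p$ is a positive multiple of $w_*$.

Let $b$ be column $p'$ of $W_{l+2}^{-1}$. For $i\ne p$ we have $z_i=\gamma_i\,\iota(z_i)$ near $x$, with a fixed slope $\gamma_i$. Since $\iota(z)=W_{l+2}^{-1}z_{l+2}$, the function $\alpha\cdot z$ has the form in Eq. 3, with
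$$\beta=\sum_{i\ne p}\alpha_i\gamma_ib_i .$$
By Eq. 2, the $b_i$ with $i\ne p$ in upper rows vanish. There is at least one lower row, and the $b_i$ in lower rows are algebraically independent over the nonzero numbers $\alpha_i\gamma_i$. So $\beta\ne0$, which proves the claim.

Near $x$, the set $H(o)=H(o')$ is a hyperplane in the coordinates $w$. It passes through $x$ and differs from $\{w_*=0\}$, so it extends to both sides of $\{w_*=0\}$. By Eq. 3, both $\ell-\beta\sqrt a\,w_*$ and $\ell-\beta w_*/\sqrt a$ vanish on it. Since $a\ne1$, so does $w_*$. This is a contradiction.

**Part 5: Induction.** A cancellation is therefore possible. It lowers $\nu$ by $M$ almost everywhere, so $\psi$ remains zero. It removes $2M^2$ entries and lowers the transcendence degree by at most $M^2+M$. The deficiency thus drops by at least $d$, and the shorter word is trivial by induction. ∎

### D.2 Proof of Thm. 3

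**Part 1: The last matrix.** Fix $\theta=(W_1,\dots,W_m)$. If $W$ and $W'$ are two admissible last matrices, then $\mathrm{disc}_0(W'W^{-1}\circ D_Z,D_Z)\lesssim\epsilon$. By Lem. 1, $W'W^{-1}$ is at distance $\lesssim\epsilon$ from $\mathrm{Sym}$. The admissible last matrices therefore have volume $\lesssim\epsilon^{M^2-s}$. Neither $\psi$ nor triviality depends on the last matrix, so it remains to bound the volume of the admissible $\theta$.

**Part 2: Half of the neurons are determined.** By Lems. 2 and 3, $\psi(\theta)\lesssim\epsilon$, and every neuron has a $\delta$-link for some common $\delta\lesssim\epsilon$. Let $J$ be the set of neurons that are $\delta$-linked to an earlier neuron, and $J'$ the set of those that are $\delta$-linked to a later one. Then $|J|+|J'|\ge mM$.

Fix $J$, and for each of its neurons fix one link with its slope matrices. There are boundedly many such choices. For each neuron of $J$, replace its row by the corresponding row of $P$ in Eq. 1. Collect the $M-1$ small entries of these new rows into a vector $\zeta\in\mathbb R^{(M-1)|J|}$. Collect their remaining entries, and all rows outside $J$, into a vector $\xi$.

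Each row was multiplied by an invertible matrix that depends only on earlier layers. So $\theta\mapsto(\xi,\zeta)$ is injective and block triangular, and its inverse Jacobian is $\lesssim1$ on tame words. Since $|\xi|\lesssim1$ and $|\zeta|\lesssim\epsilon$, the volume is $\lesssim\epsilon^{(M-1)|J|}$. Inversion distorts the volume of tame matrices by a factor $\lesssim1$, so the reversed word gives the bound $\epsilon^{(M-1)|J'|}$ in the same way.

This proves the first assertion. It also shows that the $\theta$ with $\max(|J|,|J'|)>mM/2$ have volume $\lesssim\epsilon^{md/2+(M-1)/2}$.

**Part 3: The case of equality.** Suppose that $|J|=mM/2$. Let $\bar\theta(\xi)$ be the tuple with coordinates $(\xi,0)$. Induction on the layers shows that, for an admissible $\theta$, this tuple is defined and tame, and $|\theta-\bar\theta|\lesssim\epsilon$. By Lem. 2, $\psi(\bar\theta)\lesssim\epsilon$. It suffices to show that $\bar\theta$ is trivial outside a set of $\xi$ of volume at most $\epsilon^c$.

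Let $\phi(\theta)$ be the supremum of the radii $\rho$ such that the unit ball contains two open balls of radius $\rho$ on which no neuron vanishes and $\nu$ takes different values. Set $\phi=0$ if there are none. Then $\phi$ is semialgebraic, $\phi^M\le C\psi$, and $\phi=0$ implies $\psi=0$. Put
$$X(\eta,\kappa)=\{\xi:\ \bar\theta(\xi)\text{ is defined, }\kappa\text{-bounded and nontrivial, and }\phi(\bar\theta(\xi))\le\eta\}.$$

For almost every $\xi$, the coordinates of $\xi$ are algebraically independent over $\mathbb Q(\sqrt a)$. Appending a generic last matrix to $\bar\theta(\xi)$ then gives a word of deficiency at most $(M-1)|J|=md/2$. By Thm. 2, $X(0,\kappa)$ is null. Lem. 4 with $\eta=\epsilon^{1/(2M)}$ completes the proof. ∎

We record a consequence of Lem. 1. If a word as in Thm. 3 is at distance $\lesssim\epsilon$ from a trivial word, then the matrix $\bar T$ computed by the trivial word satisfies
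$$\mathrm{dist}(\bar T,\mathrm{Sym})\lesssim\epsilon.\tag{4}$$

### D.3 Shared Layers

Let $r\ge1$. Fix a positive definite $\Sigma$ with $T\Sigma T^\top=\Sigma$ for all $T\in\mathrm{Sym}$. Call $t$ *asymmetric* if $t_2,\dots,t_r\notin\mathrm{Inv}$ and the correlation matrix of $t_1\Sigma t_1^\top$ has distinct entries above the diagonal. This condition is open and holds almost everywhere.

**Lemma 5.** *Let $t$ range over a compact set of asymmetric tuples. The pairs $(t,w)$, with $w$ a tame word of length $m$ and*
$$\mathrm{disc}_0(F_w\circ t\circ D_Z,\ t\circ D_Z)\lesssim\epsilon,$$
*have volume $\lesssim\epsilon^{md/2+M^2}$. For some $c>0$, outside a set of volume $\lesssim\epsilon^{md/2+M^2+c}$, they satisfy $\|F_w-\mathrm{Id}\|\lesssim\epsilon$.*

*Proof.* The word
$$\Omega(t,w,t')=(t_1,\dots,t_r,w_1,\dots,w_{m+1},t_r'^{-1},\dots,t_1'^{-1})$$
has length $m+2r$ and computes $t'^{-1}\circ F_w\circ t$. By Lem. 1, $\Omega(t,w,t)$ satisfies the hypothesis of Thm. 3. These words form a null set, because $t$ appears twice, so we first thicken the set.

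**Part 1: Thickening.** Let $G$ consist of the tuples $g=(\tau_1,\dots,\tau_r,T)$ with $\tau_l$ positive diagonal and $T\in\mathrm{Sym}$. Define
$$g\cdot t=(\tau_1t_1T^{-1},\tau_2t_2\tau_1^{-1},\dots,\tau_rt_r\tau_{r-1}^{-1}),\qquad g\cdot w=(w_1,\dots,w_m,\tau_rw_{m+1}).$$
The word $\Omega(t,g\cdot w,g\cdot t)$ arises from $\Omega(t,w,t)$ by a gauge and by multiplying the last matrix by $T$. This operation preserves the discrepancy and the set of trivial words. It is uniformly bi-Lipschitz for $g$ in a compact neighborhood $G_0$ of the identity.

The action on $t$ is free. Indeed, if $g\cdot t=t$, then $\tau_1=t_1Tt_1^{-1}$ generates a bounded group, so $\tau_1=T=I$, and then all $\tau_l=I$. Orbits thus have dimension $rM+s$. The $\epsilon$-neighborhood of $G_0\cdot t$ therefore has volume at least $\epsilon^{rd-s}/C$, uniformly in $t$.

For a measurable set $E$ of admissible pairs, put
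$$E^+=\{\Omega(t,g\cdot w,t'):\ (t,w)\in E,\ g\in G_0,\ |t'-g\cdot t|\le\epsilon\}.$$
For each $t'$ in the neighborhood above, the slice of $E^+$ at $(t,t')$ contains the image under some $g\in G_0$ of the slice of $E$ at $t$. By Fubini's theorem, every measurable superset of $E^+$ has volume at least $\epsilon^{rd-s}\,\mathrm{vol}(E)/C$.

By Lem. 1, Thm. 3 applies to all words of $E^+$. Hence
$$\mathrm{vol}(E)\lesssim\epsilon^{(m+2r)d/2+M^2-s}\cdot\epsilon^{s-rd}=\epsilon^{md/2+M^2}.$$
Let $\delta\lesssim\epsilon$ be the distance provided by Thm. 3. Now take for $E$ the pairs for which $\Omega(t,w,t)$ is farther than $C(\delta+\epsilon)$ from every trivial word. Then $E^+$ lies in the exceptional set of Thm. 3, so $\mathrm{vol}(E)\lesssim\epsilon^{md/2+M^2+c}$.

**Part 2: Removing the latent symmetries.** For each remaining pair, $\Omega(t,w,t)$ is at distance $\lesssim\epsilon$ from a trivial word $\Omega(t',\bar w,t'')$. By Eq. 4, the matrix $\bar T$ that it computes is at distance $\lesssim\epsilon$ from some $T\in\mathrm{Sym}$. In the amalgamated product, $\bar w$ represents the same element as the word
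$$R(t',\bar T,t'')=(I,\,t_r'^{-1},\dots,t_2'^{-1},\ t_1''\bar Tt_1'^{-1},\ t_2'',\dots,t_r'',\,I),$$
which has length $2r$. Let $\tau=t_1''\bar Tt_1'^{-1}$ be its central matrix.

*Case 1: $\tau\in\mathrm{Inv}$.* With $V=t_1\Sigma t_1^\top$, we have $\|\tau V\tau^\top-V\|\lesssim\epsilon$. The correlation matrix of $\tau V\tau^\top$ is that of $V$ with its indices permuted. By asymmetry, the permutation fixes every unordered pair of indices. Since $M\ge3$, it is the identity. The diagonal entries then give $\|\tau-I\|\lesssim\epsilon$. Hence $\|\bar T-I\|\lesssim\epsilon$, and so $\|F_w-\mathrm{Id}\|\lesssim\epsilon$.

*Case 2: $\tau\notin\mathrm{Inv}$.* Then $R(t',\bar T,t'')$ is reduced. By the normal form theorem, $\bar w$ arises from it by a gauge and $m/2-r$ insertions. The matrices used are products of tame matrices and their inverses, so they are tame. Applying the same operations to $R(t,T,t)$ gives a word at distance $\lesssim\epsilon$ from $w$.

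For fixed $t$, the words obtained in this way form boundedly many families. Each has
$$k=s+2rM+(m/2-r)(M^2+M)$$
parameters of size $\lesssim1$, and Lipschitz constant $\lesssim1$. So the words $w$ of this case are covered by $\lesssim\epsilon^{-k}$ balls of radius $\lesssim\epsilon$. Their volume is
$$\lesssim\epsilon^{(m+1)M^2-k}=\epsilon^{md/2+M^2+(rd-s)} .$$
Since $rd-s\ge d/2$, they can be added to the exceptional set. ∎

### D.4 Proof of Thm. 1 and Its Corollaries

**Part 1: Upper bounds.** Fix any $N\ge0$ and put $m=N+n$. Restrict $(t,u,v)$ to a compact set of invertible weights, with $t$ asymmetric if $r\ge1$. Countably many such sets cover almost all generators.

Outside an event whose probability is smaller than every power of $\epsilon$, all matrices of $h$ have norm at most $\log(1/\epsilon)$. Suppose also that $\mathrm{disc}(h\circ D_A,D_B)\le\epsilon$. Choose a simplex $\Delta$ with $D_A(\Delta)>3/4$ throughout the compact set. Then $D_B(h\Delta)\ge3/4-C\epsilon$, so the volume of $h\Delta$ is bounded below. Hence the product of the absolute determinants of the matrices of $h$ is bounded below. Together with the norm bound, this shows that $h$ is tame.

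Let $w$ be the word of length $m$ that computes $v^{-1}\circ h\circ u$. By Lem. 1,
$$\mathrm{disc}_0(F_w\circ t\circ D_Z,\ t\circ D_Z)\le C\epsilon .$$
Fix the last matrices of $u$ and $v$. The map from the remaining weights of $u,h,v$ to $w$ is then injective, with Jacobian bounded above and below. The Gaussian density is bounded.

Apply Thm. 3 and Eq. 4 if $r=0$, and Lem. 5 if $r\ge1$. Outside the exceptional set, $F_w$ is at distance $\lesssim\epsilon$ from $\mathcal S$, and so $\mathrm{err}(h)\lesssim\epsilon$. Let $\pi^*_N(\epsilon)$ be the probability that $h$ has discrepancy at most $\epsilon$ and $\mathrm{err}(h)>\epsilon\log^K(1/\epsilon)$. For a suitable $K$,
$$\int\pi_N(\epsilon)\,dt\,du\,dv\lesssim\epsilon^\lambda,\qquad\int\pi_N^*(\epsilon)\,dt\,du\,dv\lesssim\epsilon^{\lambda+c}.$$

Apply Markov's inequality at $\epsilon=2^{-j}$, losing a factor $j^2$, and then the Borel–Cantelli lemma. The events $\{\mathrm{disc}\le\epsilon\}$ are nested, so after increasing $K$ the bounds extend to the intermediate values of $\epsilon$. Thus, for almost all generators and every $N$,
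$$\pi_N(\epsilon)\lesssim\epsilon^\lambda,\qquad\pi^*_N(\epsilon)\lesssim\epsilon^{\lambda+c}.\tag{5}$$
If $r=0$ and $m$ is odd, there are no trivial words, and the same argument gives $\pi_N(\epsilon)\lesssim\epsilon^{\lambda+c}$.

**Part 2: The lower bound.** Let $N=n+2j$. Start from the word of length $n$ for $v\circ T\circ u^{-1}$, with $T\in\mathcal S$. Apply a diagonal gauge, and then $j$ insertions at fixed positions. Every resulting word maps $D_A$ exactly onto $D_B$.

All parameters can be recovered smoothly from the result. The insertions are read off directly, the gauge is read inward from both ends, and $T$ is read from the remaining matrix. So these words form an immersed manifold of dimension
$$\dim\mathcal S+nM+j(M^2+M)=(N+1)M^2-\lambda .$$
By Lem. 1, the $\epsilon/C$-neighborhood of a compact piece of it has discrepancy at most $\epsilon$. Hence $\pi_N(\epsilon)\ge\epsilon^\lambda/K$. Together with Eq. 5, and after decreasing $c$, this proves statements 1 and 2.

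**Part 3: The minimal depth.** Suppose that an exact solution has depth $N<n$. Its gauge orbit has dimension $NM$, so $\pi_N(\epsilon)\ge\epsilon^{Nd+M^2}/K$ for some $K$. On the other hand,
$$\lambda-(Nd+M^2)=(n-N)\,d/2-\dim\mathcal S\ge0 .$$
Strict inequality contradicts Eq. 5. Equality forces $r=0$ and $N=n-1$. In that case $m$ is odd, which contradicts the last sentence of Part 1. ∎

**Proof of Cor. 1.** Repeat Parts 1 and 2 with $t=u=v=\mathrm{Id}$. Then $w$ is the word of $\Pi$ itself, and no averaging over generators is needed. ∎

**Proof of Cor. 2.** Put $\epsilon=k^{-1/2}\log k$, and apply Thm. 1 with $\mathrm{disc}=\mathrm{disc}_0$. Preimages of simplices under networks of depth $N$ are unions of boundedly many simplices, so they form a class of finite VC dimension. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/k$, the empirical and true discrepancies differ by at most $\epsilon/2$ for all $h$ at once.

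The conditioning event then contains $\{\mathrm{disc}_0\le\epsilon/2\}$ and is contained in $\{\mathrm{disc}_0\le2\epsilon\}$. So the conditional probability that $\mathrm{err}(h)>2\epsilon\log^K(1/\epsilon)$ is at most $\pi_N^*(2\epsilon)/\pi_N(\epsilon/2)\lesssim\epsilon^c$. ∎
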